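# A Short Convergence Proof for Subspace Optimization with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** GoLore saves memory in the training of large language models by running momentum SGD in a random low-rank subspace that is redrawn periodically. He et al. (2025) proved that it converges at rate $\mathcal O(1/\sqrt T)$ on smooth non-convex problems with a constant batch size. Their proof follows the error between momentum and gradient through every change of subspace. We give a proof that never forms this error. It rests on two short lemmas: the momentum is small on average, and small momentum at two distant steps of a period forces the projected gradient to be small. This recovers the theorem for every hyperparameter choice it allows, with smaller constants. The same lemmas improve the dependence on the rank, make momentum projection unnecessary, and cover the other six algorithms and settings for which He et al. prove convergence.

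## 1 Introduction

Optimizer states take up much of the memory needed to train a large language model. GaLore (Zhao et al., 2024) shrinks them by storing them in a low-rank subspace, which it recomputes every $\tau$ steps from the singular value decomposition (SVD) of a stochastic gradient.

He et al. (2025) showed that gradient noise can steer this subspace away from the true gradient forever. They proposed GoLore, which draws the subspace uniformly at random, and proved that it converges under standard assumptions. That theorem is the subject of this paper.

### 1.1 Questions and main results

Let $\eta$ be the learning rate, $\beta$ the weight of the new gradient in the momentum, and $\delta$ the smallest ratio of rank to dimension among the layers. The problem constants $L,\sigma,\Delta$ are defined in Sec. 2. He et al. (2025, Appendix B.5) prove that if

$$
0<\beta\le1,\quad \tau\ge\frac{64}{3\beta\delta},\quad 0<L\eta\le\min\left\{\frac14,\sqrt{\frac{3\delta\beta^2}{80}},\sqrt{\frac{3\delta}{80\tau^2}},\sqrt{\frac{3\beta}{16\tau}}\right\},\tag{1}
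$$

then GoLore with momentum projection satisfies, for every positive multiple $T$ of $\tau$,

$$
\mathcal G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(x_t)|^2\le\frac{16\Delta}{\delta\eta T}+\frac{32\beta\sigma^2}{3\delta}.\tag{2}
$$

Tuning the hyperparameters then gives their main rate,

$$
\mathcal G_T=\mathcal O\left(\frac{L\Delta}{\delta^{5/2}T}+\sqrt{\frac{L\Delta\sigma^2}{\delta^{7/2}T}}\right).\tag{3}
$$

The proof uses six lemmas. The central one is a layerwise contraction estimate for the momentum error, with separate cases for the first step, the steps that change the subspace, and all other steps. It is proved afresh for each variant of the algorithm, seven times in all. So we ask:

> *Q1. Can (2) and (3) be proved without tracking the momentum error?*

They can. We bound the momentum itself by an energy estimate, and then bound the projected gradient by the momentum. Neither step involves the rank or the rule that selects the subspace. This suggests a second question:

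> *Q2. Are the powers of $\delta$ in (1) and (3), and the momentum projection, needed?*

They are not. The conditions on $\tau$ and $\eta$ in (1) can be replaced by $\beta\tau\ge8$ and $L\eta\tau\le1/5$. At a change of subspace, any treatment of the momentum that does not increase its norm will do.

**Contributions.**

- We give a short, self-contained proof of (2) and (3), with both constants in (2) lowered to $8$. This answers Q1.
- With no further argument, we replace $\delta^{5/2}$ and $\delta^{7/2}$ in (3) by $\delta$ and $\delta^2$, and we allow the momentum to be projected, kept or reset. This answers Q2.
- We obtain the convergence results of He et al. for GaLore and for sparse subspaces by checking one inequality in each case.

### 1.2 Related work

**Convergence of subspace methods.** The closest work is He et al. (2025). The algorithms, the assumptions and the elementary facts about random and SVD projections used below all appear there. Zhang et al. (2025) obtain a rate of the form (3), with the same hyperparameters, for importance-sampled subspaces. The other analyses we know concern different algorithms. Kozak et al. (2019), Flynn et al. (2024) and Omiya et al. (2026) redraw the subspace at every step and use no momentum. Chen et al. (2025) obtain a bound linear in $1/\delta$ for a method that solves a proximal subproblem to a prescribed accuracy in each subspace; see also Jin et al. (2026). Nguyen and Nguyen (2024) and Yang et al. (2026) add a gradient step in the orthogonal complement.

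**Energy arguments for momentum.** Lemma 1 adapts the classical energy estimate for the heavy-ball method of Polyak (1964). See Attouch et al. (2000) for the continuous version, Ochs et al. (2014) for a discrete one, and Mai and Johansson (2020) for a stochastic one. Bounding the steps by the decrease of $f$, and then the gradient by the steps, is the pattern formalized by Attouch et al. (2013). Qiu et al. (2024) study momentum SGD over windows of iterations. The ingredient we have not seen elsewhere is Lemma 2, which carries out the second half of this pattern for a noisy method whose subspace keeps changing.

### 1.3 Challenges in the analysis

**Stale projections.** A projection is known to retain a share of the gradient only at the step where it is chosen. We therefore use it only on that gradient. The other gradients of the period differ from that one by a small multiple of the average momentum.

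**Disturbed momentum.** A change of subspace can make the momentum error jump, and controlling these jumps is what requires $\beta\tau\gtrsim1/\delta$ in (1). The norm of the carried-over momentum, however, cannot increase, so the energy estimate passes through a change of subspace. Our second estimate stays inside one period and assumes nothing about the momentum at its start.

## 2 Preliminaries and assumptions

**Problem.** We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$ from a fixed point $x_0\in\mathbb R^d$. The vector $x$ collects weight matrices of sizes $n_\ell\times n'_\ell$, and after transposing we may assume $n_\ell\le n'_\ell$. Layer $\ell$ is given a rank $1\le r_\ell\le n_\ell$, and $\delta=\min_\ell r_\ell/n_\ell$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For random vectors we use the inner product and norm

$$
\langle u,v\rangle=\mathbb E[u^\top v],\qquad\|u\|=(\mathbb E|u|^2)^{1/2}.
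$$

**Assumption 1 (Lower boundedness).** $\Delta:=f(x_0)-\inf f<\infty$.

**Assumption 2 ($L$-smoothness).** $|\nabla f(x)-\nabla f(y)|\le L|x-y|$ for all $x,y$.

**Assumption 3 (Stochastic gradient).** $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E|\nabla F(x;\xi)-\nabla f(x)|^2\le\sigma^2$ for all $x$.

We take $L>0$, and $\Delta>0$ wherever we divide by it.

**GoLore and GaLore.** Call $t$ a *refresh* if $\tau$ divides $t$. At step $t$ the algorithm computes $g_t=\nabla F(x_t;\xi_t)$ from a fresh independent sample. It then updates each weight matrix $X$, with gradient block $G_t$, by

$$
M_t=(1-\beta)C_tM_{t-1}+\beta P_t^\top G_t,\qquad X_{t+1}=X_t-\eta P_tM_t,\qquad M_{-1}=0.\tag{4}
$$

Here $P_t\in\mathbb R^{n_\ell\times r_\ell}$ has orthonormal columns. Between refreshes, $P_t=P_{t-1}$ and $C_t=I$. At a refresh:

- **GoLore** draws $P_t$ uniformly at random, independently of the past.
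- **GaLore** takes the top $r_\ell$ left singular vectors of $G_t$. At this step only, $g_t$ is averaged over $B\ge1$ independent samples.

At a refresh $t>0$, *momentum projection* sets $C_t=P_t^\top P_{t-1}$. This is the rule analyzed by He et al. We also allow $C_t=I$, which keeps the state, and $C_t=0$, which resets it.

**A common form.** Let $m_t$ and $u_t$ collect the matrices $P_tM_t$ and $P_tC_tM_{t-1}$. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^d$ that acts on each layer as $P_tP_t^\top$. Since $P_t$ is an isometry and $C_t$ has operator norm at most one, (4) gives

$$
\begin{gathered}
m_t=\Pi_t\big((1-\beta)u_t+\beta g_t\big),\qquad x_{t+1}=x_t-\eta m_t,\qquad m_{-1}=0,\\
|u_t|\le|m_{t-1}|,\qquad(\Pi_t,u_t)=(\Pi_{t-1},m_{t-1})\ \text{ unless $t$ is a refresh.}
\end{gathered}\tag{5}
$$

We abbreviate $\nabla_t=\nabla f(x_t)$.

## 3 A sufficient condition for convergence

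**Insight behind convergence.** View $m_t$ as the velocity of a ball moving with friction. Its energy comes only from the decrease of $f$ and from the noise, so it must be slow on average. Within a period, the projected gradient acts on the ball as a nearly constant force. If the ball is slow at two distant times, this force must be small.

It remains to pass from the projected gradient to the full gradient. We say that the projections have *coverage* $(\delta,\varepsilon)$, where $0<\delta\le1$ and $\varepsilon\ge0$, if

$$
\sqrt\delta\,\|\nabla_s\|\le\|\Pi_s\nabla_s\|+\varepsilon\qquad\text{at every refresh }s.\tag{6}
$$

For $\varepsilon=0$ this is the usual contractive-compression inequality, required only for the true gradient at a refresh. The projection $\Pi_s$ may depend on $g_s$.

**Theorem 1 (Convergence under coverage).** *Under Assumptions 1–3, consider any iteration of the form (5) with coverage $(\delta,\varepsilon)$. If*

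$$
0<\beta\le1,\qquad\beta\tau\ge8,\qquad0<L\eta\tau\le\tfrac15,\tag{7}
$$

*then for every positive multiple $T$ of $\tau$,*

$$
\mathcal G_T\le\frac{8\Delta}{\delta\eta T}+\frac{8\beta\sigma^2+5\varepsilon^2}{\delta}.\tag{8}
$$

*For any other $T\ge\tau$, the bound holds with its second term doubled.*

The complete proof is in Appendices A.1 and A.2.

## 4 Convergence of GoLore

On average, a uniformly random subspace retains at least a $\delta$ share of the squared gradient norm, whatever the noise. So GoLore has coverage $(\delta,0)$.

**Theorem 2 (Convergence rate of GoLore).** *Under Assumptions 1–3, GoLore with any of the three momentum rules satisfies the following.*

*(a) Under (7), and in particular under (1), for every positive multiple $T$ of $\tau$,*

$$
\mathcal G_T\le\frac{8\Delta}{\delta\eta T}+\frac{8\beta\sigma^2}{\delta}.
$$

*(b) If $T\ge2+128/(3\delta)+(128\sigma)^2/(9\sqrt\delta L\Delta)$ and the hyperparameters are those of He et al., recalled in Appendix A.3, then (3) holds.*

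*(c) If $T\ge18+4\sigma^2/(L\Delta)$ and*

$$
\tau=\left\lceil8+\sqrt{\frac{\sigma^2T}{L\Delta}}\right\rceil,\qquad\beta=\frac8\tau,\qquad\eta=\frac1{5L\tau},\tag{9}
$$

*then*

$$
\mathcal G_T=\mathcal O\left(\frac{L\Delta}{\delta T}+\sqrt{\frac{L\Delta\sigma^2}{\delta^2T}}\right).\tag{10}
$$

**Remark 1.** Parts (a) and (b) contain the theorem of He et al. in both its general and its tuned form. In (c), the hyperparameters do not depend on the rank. All implied constants in this paper are absolute.

## 5 Convergence and non-convergence of GaLore

**GaLore converges when the refresh gradient is accurate.** The SVD retains a $\delta$ share of the *stochastic* gradient, so GaLore has coverage $(\delta,\sigma/\sqrt B)$.

**Theorem 3 (Convergence rate of GaLore).** *Under Assumptions 1–3 and (7), GaLore with any of the three momentum rules satisfies, for every positive multiple $T$ of $\tau$,*

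$$
\mathcal G_T\le\frac{8\Delta}{\delta\eta T}+\left(8\beta+\frac5B\right)\frac{\sigma^2}{\delta}.
$$

*With the hyperparameters and ranges of $T$ of He et al., recalled in Appendix A.4, it satisfies (3). With $B=\tau$ and the choices in Theorem 2(c), it satisfies (10).*

**Remark 2.** Deterministic GaLore is the case $\sigma=0$. The conditions of He et al. for deterministic and large-batch GaLore both imply (1), and their bounds are at least as large as the one above.

**Counter-example.** Some error term must remain for $B=1$, as He et al. showed. Here is their construction with simpler numbers. On $n\times n$ matrices with $n\ge2$, let

$$
F(X;\xi)=\tfrac12X_{11}^2+2\xi\sum_{i\ge2}X_{ii},
$$

where $\xi$ is a uniform random sign. Assumptions 1–3 hold with $L=1$ and $\sigma^2=4(n-1)$. Start with $X_{11}=1$. As long as $X_{11}=1$, the stochastic gradient is $\operatorname{diag}(1,2\xi,\dots,2\xi)$, so for any rank $r<n$ the first row of $P_t$ is zero. No update of the form $P_tN$ can then change $X_{11}$. Hence $|\nabla f(x_t)|=1$ for all $t$, for every period and every subspace optimizer.

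## 6 Conclusion and limitations

The convergence of GoLore follows from an energy bound and a comparison of two steps in each period. The choice of subspace enters only through (6), so the same proof covers GaLore and the variants in Appendix B. Like the original analysis, ours does not treat Adam. It requires $\beta\tau\ge8$, and we do not claim that the dependence on $\delta$ in (10) is optimal.

## References

Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

Attouch, H., Goudou, X., and Redont, P. The heavy ball with friction method, I. *Communications in Contemporary Mathematics*, 2, 2000.

Chen, Y., Zhang, Y., Liu, Y., Yuan, K., and Wen, Z. A memory efficient randomized subspace optimization method for training large language models. arXiv:2502.07222, 2025.

Flynn, T., Johnstone, P., and Yoo, S. Problem-dependent convergence bounds for randomized linear gradient compression. arXiv:2411.12898, 2024.

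He, Y., Li, P., Hu, Y., Chen, C., and Yuan, K. Subspace optimization for large language models with convergence guarantees. *ICML*, PMLR 267:22468–22522, 2025. arXiv:2410.11289.

Jin, Y., Zhang, H., Wu, W., Zeng, J., Zhang, Z., and Yuan, K. A primer on matrix subspace optimization. arXiv:2611.39535, 2026.

Kozak, D., Becker, S., Doostan, A., and Tenorio, L. Stochastic subspace descent. arXiv:1904.01145, 2019.

Mai, V. V. and Johansson, M. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020. arXiv:2002.05466.

Nguyen, T. H. and Nguyen, H. L. Lean and mean adaptive optimization via subset-norm and subspace-momentum with convergence guarantees. arXiv:2411.07120, 2024.

Ochs, P., Chen, Y., Brox, T., and Pock, T. iPiano: Inertial proximal algorithm for nonconvex optimization. *SIAM Journal on Imaging Sciences*, 7, 2014.

Omiya, G., Poirion, P.-L., and Takeda, A. Convergence analysis of randomized subspace normalized SGD under heavy-tailed noise. arXiv:2601.20399, 2026.

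Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

Qiu, J., Ma, B., and Milzarek, A. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis. arXiv:2405.16954, 2024.

Yang, S., Tao, H., Yu, D., Bai, H., Jiang, W., Gao, S., Bu, P., and Zhang, L. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.

Zhang, H., Yin, J., Wang, G., Liu, Z., Yang, L. F., Zhang, T., Shrivastava, A., and Braverman, V. Breaking the frozen subspace: Importance sampling for low-rank optimization in LLM pretraining. arXiv:2502.05790, 2025.

Zhao, J., Zhang, Z., Chen, B., Wang, Z., Anandkumar, A., and Tian, Y. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Theoretical proofs

### A.1 Notation and two lemmas

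Both lemmas assume (5), (7) and Assumptions 1–3. By induction on $t$, all the vectors in (5) are square integrable.

Let $e_t=g_t-\nabla_t$ be the noise. Call a square-integrable vector *known before step $t$* if it is determined by the randomness of steps $0,\dots,t-1$. Assumption 3 gives

$$
\|e_t\|\le\sigma,\qquad\langle w,e_t\rangle=0\quad\text{if $w$ is known before step $t$}.\tag{11}
$$

**Lemma 1 (The momentum is small).** *If $T$ is a positive multiple of $\tau$, then*

$$
S:=\sum_{t<T}\|m_t\|^2\le\frac85\left(\frac\Delta\eta+\beta\sigma^2T\right).
$$

*Proof.* Since $\Pi_t$ is an orthogonal projection and $|u_t|\le|m_{t-1}|$,

$$
\|m_t\|^2=\langle m_t,(1-\beta)u_t+\beta g_t\rangle\le\frac{1-\beta}2\big(\|m_t\|^2+\|m_{t-1}\|^2\big)+\beta\langle m_t,g_t\rangle.
$$

Summing over $t<T$ gives $S\le(1-\beta)S+\beta\sum_{t<T}\langle m_t,g_t\rangle$, that is,

$$
S\le\sum_{t<T}\langle m_t,\nabla_t\rangle+\sum_{t<T}\langle m_t,e_t\rangle.
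$$

Smoothness gives $\eta\,m_t^\top\nabla_t\le f(x_t)-f(x_{t+1})+\frac{L\eta^2}2|m_t|^2$. So the first sum is at most $\Delta/\eta+L\eta S/2$.

For the second sum, if $t$ is not a refresh, then $m_t-\beta\Pi_te_t$ is known before step $t$, and (11) gives $\langle m_t,e_t\rangle=\beta\|\Pi_te_t\|^2\le\beta\sigma^2$. At each of the $T/\tau$ refreshes we use $\langle m_t,e_t\rangle\le\frac14\|m_t\|^2+\sigma^2$. Therefore

$$
\left(\frac34-\frac{L\eta}2\right)S\le\frac\Delta\eta+\left(\beta+\frac1\tau\right)\sigma^2T.
$$

By (7), $1/\tau\le\beta/8$ and $L\eta\le1/40$. The claim follows because $\frac98\cdot\frac{80}{59}<\frac85$. ∎

**Lemma 2 (The momentum controls the projected gradient).** *Let $s$ be a refresh, let $J=\{s,\dots,s+\tau-1\}$, and put $\mu=\big(\frac1\tau\sum_{t\in J}\|m_t\|^2\big)^{1/2}$. Then*

$$
\|\nabla_t-\nabla_s\|\le\frac\mu5\quad\text{for }t\in J,\qquad\text{and}\qquad\|\Pi_s\nabla_s\|\le\frac{9\mu}5.
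$$

*Proof.* For $t\in J$, smoothness and the Cauchy–Schwarz inequality give

$$
\|\nabla_t-\nabla_s\|\le L\eta\sum_{j\in J}\|m_j\|\le L\eta\tau\mu\le\mu/5.
$$

Put $v=\Pi_s\nabla_s$, and assume $\|v\|>0$, since otherwise we are done. For $t\in J$ with $t>s$, the vector $v$ is known before step $t$, and $\Pi_sv=v$. Hence

$$
\langle v,\Pi_sg_t\rangle=\langle v,\nabla_t\rangle=\|v\|^2+\langle v,\nabla_t-\nabla_s\rangle\ge\|v\|\big(\|v\|-\mu/5\big).\tag{12}
$$

By Markov's inequality, at least half of the indices $t\in J$ satisfy $\|m_t\|\le\sqrt2\mu$. Let $p$ and $q$ be the first and the last of them. These indices are deterministic, because the norms $\|m_t\|$ are numbers. We have $\beta(q-p)\ge\beta(\tau/2-1)\ge3$, so

$$
\theta:=(1-\beta)^{q-p}\le e^{-3}<1/20.
$$

None of the steps $p+1,\dots,q$ is a refresh, so unrolling (5) gives

$$
m_q-\theta m_p=\sum_{t=p+1}^q\beta(1-\beta)^{q-t}\,\Pi_sg_t.
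$$

The weights on the right are nonnegative and sum to $1-\theta$. Take the inner product with $v/\|v\|$ and apply (12):

$$
(1-\theta)\big(\|v\|-\mu/5\big)\le\|m_q\|+\theta\|m_p\|\le(1+\theta)\sqrt2\,\mu.
$$

Thus $\|v\|\le\big(\frac15+\frac{21}{19}\sqrt2\big)\mu\le\frac95\mu$. ∎

### A.2 Convergence under coverage

*Proof of Theorem 1.* Let $s$, $J$ and $\mu$ be as in Lemma 2. For $t\in J$, that lemma and (6) give

$$
\sqrt\delta\,\|\nabla_t\|\le\|\Pi_s\nabla_s\|+\varepsilon+\|\nabla_t-\nabla_s\|\le2\mu+\varepsilon.
$$

Hence $\delta\|\nabla_t\|^2\le5\mu^2+5\varepsilon^2$. Summing over all periods and applying Lemma 1,

$$
\delta\sum_{t<T}\|\nabla_t\|^2\le5S+5\varepsilon^2T\le\frac{8\Delta}\eta+(8\beta\sigma^2+5\varepsilon^2)T.
$$

This is (8). For any other $T\ge\tau$, apply the last display to the next multiple of $\tau$, which is at most $2T$. ∎

### A.3 Convergence of GoLore

*Proof of Theorem 2.* Let $P$ be uniform among $n\times r$ matrices with orthonormal columns. Then $\mathbb E[PP^\top]$ commutes with every orthogonal matrix and has trace $r$, so it equals $(r/n)I$. Thus $\mathbb E\Pi_s\succeq\delta I$. Since $\Pi_s$ is independent of $x_s$,

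$$
\|\Pi_s\nabla_s\|^2=\mathbb E\big[\nabla_s^\top(\mathbb E\Pi_s)\nabla_s\big]\ge\delta\|\nabla_s\|^2.
$$

So Theorem 1 applies with $\varepsilon=0$, and it remains to substitute the hyperparameters.

(a) Condition (1) gives $\beta\tau\ge64/3>8$ and $L\eta\tau\le\sqrt{3/80}<1/5$, so it implies (7).

(b) With $(\kappa,a,b)=(\frac{64}3,\frac{80}3,\frac{16}3)$, the choice of He et al. is

$$
\frac1\beta=1+\sqrt{\frac{\delta^{3/2}\sigma^2T}{L\Delta}},\quad\tau=\left\lceil\frac\kappa{\delta\beta}\right\rceil,\quad\frac1{L\eta}=4+\sqrt{\frac{80}{3\delta\beta^2}}+\sqrt{\frac{a\tau^2}\delta}+\sqrt{\frac{b\tau}\beta},\tag{13}
$$

and the hypothesis on $T$ reads $T\ge2+2\kappa/\delta+4\kappa^2\sigma^2/(\sqrt\delta L\Delta)$. Condition (7) holds because $\kappa\ge8$ and $a\ge25$. Moreover,

$$
\tau\le\Big(1+\frac\kappa\delta\Big)+\kappa\sigma\sqrt{\frac T{\sqrt\delta L\Delta}}\le\frac T2+\frac T2=T.
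$$

Since $1/\beta\le\tau$, we have $1/\eta=\mathcal O(L\tau/\sqrt\delta)=\mathcal O(L/(\delta^{3/2}\beta))$. Theorem 1 gives

$$
\mathcal G_T=\mathcal O\left(\frac{L\Delta}{\delta^{5/2}\beta T}+\frac{\beta\sigma^2}\delta\right),
$$

and inserting $\beta$ gives (3).

(c) The choice (9) satisfies (7), and $\tau\le9+\sqrt{\sigma^2T/(L\Delta)}\le T$. Theorem 1 gives $\mathcal G_T=\mathcal O\big(\frac{L\Delta\tau}{\delta T}+\frac{\sigma^2}{\delta\tau}\big)$, and inserting $\tau$ gives (10). ∎

### A.4 Convergence of GaLore

*Proof of Theorem 3.* The largest $r$ of $n$ squared singular values make up at least an $r/n$ share of their sum. So $|\Pi_sg_s|^2\ge\delta|g_s|^2$ at each refresh. Averaging gives $\|e_s\|\le\sigma/\sqrt B$, and (11) gives $\|g_s\|\ge\|\nabla_s\|$. Hence

$$
\sqrt\delta\,\|\nabla_s\|\le\sqrt\delta\,\|g_s\|\le\|\Pi_sg_s\|\le\|\Pi_s\nabla_s\|+\sigma/\sqrt B.
$$

Theorem 1 with $\varepsilon=\sigma/\sqrt B$ now gives the stated bound.

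If $B\ge1/\beta$, then $\varepsilon^2\le\beta\sigma^2$, and the substitutions of Appendix A.3 apply unchanged. This covers (9) with $B=\tau$. It also covers the large-batch choice of He et al., which is (13) and its range of $T$ with $(\kappa,a,b)=(\frac{128}3,40,\frac{32}3)$ and $B=\lceil1/(\delta\beta)\rceil$. Their deterministic choice is (13) with $\sigma=0$ and the GoLore constants. There they assume only $T\ge64/(3\delta)$, which already gives $T\ge\tau$ because $T$ is an integer. ∎

## B Results for sparse subspaces and isotropic noise

He et al. prove four further convergence theorems. Their hyperparameter conditions imply (1), and their tuned choices have the form (13) with absolute constants $\kappa\ge8$, $a\ge25$ and $b$. So only coverage needs to be checked.

**Sparse subspaces.** Let $\Pi_t$ keep $k_\ell$ entries of layer $\ell$, let $u_t=m_{t-1}$, and put $\delta=\min_\ell k_\ell/(n_\ell n'_\ell)$. The iteration has the form (5).

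- If the entries are chosen uniformly at random (GoSare), then $\mathbb E\Pi_s\succeq\delta I$. So Theorem 2 holds with the same proof.
- If they are the entries of $g_s$ of largest magnitude in each layer (GaSare), then $|\Pi_sg_s|^2\ge\delta|g_s|^2$. So Theorem 3 holds with the same proof, for both exact and large-batch gradients.

**Isotropic noise.** He et al. (2025, Appendix C) make two assumptions on the noise $E$ of each $n\times n'$ layer at each point. We state them in the form in which they are used there.

1. $O_1EO_2$ has the same law as $E$ for all orthogonal $O_1,O_2$.
2. If $D$ is rectangular diagonal with entries $d_1\ge\dots\ge d_n\ge0$, and $W$ is a left singular matrix of $D+E$, then the numbers $c_i=\sum_{j\le r}\mathbb EW_{ij}^2$ satisfy $\sum_{i\le k}c_i\ge kr/n$ for all $k\le n$.

Under these assumptions GaLore has coverage $(\delta,0)$ with $B=1$, by the following argument of theirs. Condition on $x_s$, and let $U_0DV_0^\top$ be an SVD of the layer's true gradient. If $U$ is the left singular matrix of its stochastic gradient, then $W=U_0^\top U$ is a left singular matrix of $D+U_0^\top EV_0$. By the first assumption, the second applies to $W$. Summation by parts then gives

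$$
\mathbb E\big|P_s^\top U_0DV_0^\top\big|^2=\sum_id_i^2c_i\ge\frac rn\sum_id_i^2.
$$

Summing over the layers and averaging over $x_s$ gives (6) with $\varepsilon=0$. All conclusions of Theorem 2 therefore hold for GaLore in this setting.
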